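\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\mathrm{tr}}

\title{A One-Column Proof that Sparse PCA is a\\ Mixed-Integer Semidefinite Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis (PCA) seeks a direction of largest variance among those with few non-zero coordinates. Bertsimas, Cory-Wright and Pauphilet showed that it has an exact mixed-integer semidefinite formulation with no rank constraint. Earlier proofs of such results rely on a matrix factorization, on eigenvalues, or on a description of extreme points. We give a short proof which needs only the Cauchy--Schwarz inequality and the existence of a maximizer. It also shows that every non-zero column of an optimal matrix is, once normalized, an optimal sparse principal component. We then obtain the companion saddle-point formulation from an explicit dual solution, with no duality theorem.
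\end{abstract}

\noindent\textbf{Keywords:} Sparse PCA, Mixed-Integer Semidefinite Optimization, Elementary Proofs

\section{Introduction}
A principal component is easier to interpret when it involves only a few features. Given a covariance matrix $\bm{\Sigma}\in\mathbb{R}^{p\times p}$ and an integer $1\le k\le p$, sparse PCA therefore asks for a solution of
\begin{equation}\label{spca}
\max_{\bm{x}\in\mathbb{R}^p}\ \bm{x}^\top\bm{\Sigma}\bm{x}\quad\text{s.t.}\quad \Vert\bm{x}\Vert_2=1,\ \Vert\bm{x}\Vert_0\le k.
\end{equation}
\citet{bcp} replace $\bm{x}\bm{x}^\top$ by a positive semidefinite matrix $\bm{X}$ of arbitrary rank, and record the selected features in a binary vector $\bm{z}$. This gives the mixed-integer semidefinite optimization problem (MISDO)
\begin{equation}\label{misdo}
\begin{aligned}
\max_{\bm{z}\in\{0,1\}^p:\,\bm{e}^\top\bm{z}\le k}\ \max_{\bm{X}\in S^p_+}\quad & \langle\bm{\Sigma},\bm{X}\rangle\\
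\text{s.t.}\quad & \tr(\bm{X})=1,\\
& |X_{i,j}|\le M_{i,j}z_i && \forall i,j\in[p],\\
& \textstyle\sum_{j=1}^p|X_{i,j}|\le\sqrt{k}\,z_i && \forall i\in[p],
\end{aligned}
\end{equation}
with $M_{i,i}=1$ and $M_{i,j}=\frac12$ for $i\ne j$. Their main theorem, on which their cutting-plane method and their relaxations are built, says that this replacement does not change the optimal value. The only substantial step is to recover a sparse vector from a matrix of arbitrary rank. We do so by reading off one column.

\subsection{Background and Literature Review}
The lifting from $\bm{x}$ to $\bm{X}$ was applied to sparse PCA by \citet{daspremont}. We know of three published arguments for its exactness in the presence of binary support variables.

\paragraph{Extreme Points:}
\citet{gally} gave an exact MISDO for restricted isometry constants, which covers sparse PCA. Their argument characterizes extreme points of a semidefinite feasible region \citep[see the discussion in][Section 3.1]{lixie}. The off-diagonal bound $\frac12$ also comes from their work.

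\paragraph{Eigenvalues:}
\citet[Lemma 1 and Section 3.1]{lixie} gave a shorter argument. They fix a support and identify both the vector problem and the matrix problem with the largest eigenvalue of a principal submatrix of $\bm{\Sigma}$. They also found closed-form dual solutions for a different MISDO (their Proposition 1).

\paragraph{Factorizations:}
\citet[Theorem 1]{bcp} factorize the submatrix of $\bm{X}$ selected by $\bm{z}$, so as to write it as a convex combination of rank-one matrices. They pad the factors with zeros and keep the best one. One may equally use a square root of $\bm{X}$ or the self-duality of $S^p_+$.

\medskip
The last two arguments are brief once the relevant structure theorem is quoted. However, that theorem already contains the difficulty, since the rank-one decomposition is equivalent to the case $k=p$ of the result (Remark \ref{rem:kp}).

The proof below quotes no structure theorem. Its two ideas are classical. Subtracting the outer product of a scaled column is the elimination step of Lagrange and Cholesky. The observation that both parts of an optimal sum are optimal underlies the facial theory of $S^p_+$ \citep[see][]{hill}, from which our statement about columns also follows. What we add is that, at a maximizer, a single elimination step proves the whole theorem. The induction which builds a factorization, the padding, and the averaging over factors all become unnecessary. In exchange we use the existence of a maximizer, a compactness fact of the kind already needed to write ``max'' in \eqref{spca} and \eqref{misdo}.

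\subsection{Contributions and Structure}
\begin{itemize}\itemsep0em
\item In Section \ref{sec:column}, we prove Theorem 1 of \citet{bcp} for every symmetric $\bm{\Sigma}$. This is our main contribution, and it depends on nothing that follows it.
\item In Section \ref{sec:dual}, we prove their saddle-point formulation (their Theorem 3) by exhibiting a dual solution. We also note that the multipliers in their Theorem 5 can be infeasible.
\item In Section \ref{sec:ext}, we apply the column argument to near-optimal matrices and to other support constraints.
\end{itemize}

\paragraph{Notation:}
We write $[p]=\{1,\dots,p\}$, $\bm{e}$ for the all-ones vector, $\bm{e}_i$ for the $i$th coordinate vector, and $\mathbb{I}$ for the identity. The number of non-zero entries of $\bm{x}$ is $\Vert\bm{x}\Vert_0$, $t_+=\max(0,t)$, and $\langle\bm{A},\bm{B}\rangle=\sum_{i,j}A_{i,j}B_{i,j}$. Results of other papers are numbered as in their arXiv versions.

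The cone $S^p_+$ consists of the symmetric matrices $\bm{X}$ with $\bm{u}^\top\bm{X}\bm{u}\ge0$ for all $\bm{u}$. For such $\bm{X}$, the polynomial $t\mapsto(\bm{u}+t\bm{w})^\top\bm{X}(\bm{u}+t\bm{w})$ is non-negative, which gives the Cauchy--Schwarz inequality
\begin{equation}\label{cs}
(\bm{u}^\top\bm{X}\bm{w})^2\le(\bm{u}^\top\bm{X}\bm{u})(\bm{w}^\top\bm{X}\bm{w}).
\end{equation}
In particular $X_{i,j}^2\le X_{i,i}X_{j,j}$. Hence $|X_{i,j}|\le\tr(\bm{X})$, and column $i$ is non-zero exactly when $X_{i,i}>0$.

\section{An Elementary Proof of Exactness}
We treat Problem \eqref{misdo} in Section \ref{sec:column} and its saddle-point form in Section \ref{sec:dual}.

\subsection{A One-Column Argument}\label{sec:column}
The idea is to split an optimal matrix into the outer product of one scaled column and a remainder. Neither part can explain more variance per unit of trace than the optimum, so neither can explain less.

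\begin{theorem}\label{thm:main}
For every symmetric $\bm{\Sigma}$, Problems \eqref{spca} and \eqref{misdo} have optimal solutions, and their optimal values are equal. Moreover, if $(\bm{z},\bm{X})$ solves \eqref{misdo}, then each non-zero column of $\bm{X}$, scaled to unit length, solves \eqref{spca}.
\end{theorem}

\begin{remark}\label{rem:kp}
For $k=p$ and $\bm{z}=\bm{e}$, the inequalities in \eqref{misdo} follow from $X_{i,j}^2\le X_{i,i}X_{j,j}$ and $\tr(\bm{X})=1$. The equality of values then says that every linear function has the same maximum over $\{\bm{X}\in S^p_+:\tr(\bm{X})=1\}$ as over $\{\bm{x}\bm{x}^\top:\Vert\bm{x}\Vert_2=1\}$. By separation, this holds if and only if the first set is the convex hull of the second. That is the decomposition quoted in the original proof, and we do not use it.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal{K}$ be the set of matrices in $S^p_+$ with at most $k$ non-zero rows. Its members of trace one form a non-empty, closed and bounded set, on which $\langle\bm{\Sigma},\cdot\rangle$ attains a maximum $v$. By scaling,
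\[
\ell(\bm{Y}):=v\,\tr(\bm{Y})-\langle\bm{\Sigma},\bm{Y}\rangle\ \ge\ 0\qquad\forall\,\bm{Y}\in\mathcal{K}.
\]
Every $\bm{X}$ feasible in \eqref{misdo} lies in $\mathcal{K}$, so its objective value is at most $v$.
\begin{itemize}
\item \emph{From a vector to a matrix.} Let $\bm{x}$ be feasible in \eqref{spca}, and let $\bm{z}$ indicate its support. Then $(\bm{z},\bm{x}\bm{x}^\top)$ is feasible in \eqref{misdo} with the same objective value, because
\[
x_i^2\le1,\qquad |x_ix_j|\le\tfrac12(x_i^2+x_j^2)\le\tfrac12\ \ (i\ne j),\qquad |x_i|\,\Vert\bm{x}\Vert_1\le\sqrt{k}.
\]
\item \emph{From a matrix to a vector.} Let $\bm{X}\in\mathcal{K}$ have trace one and value $v$. Take any $i$ with $X_{i,i}>0$ and set $\bm{y}:=\bm{X}\bm{e}_i/\sqrt{X_{i,i}}\ne\bm{0}$. By \eqref{cs}, $(\bm{u}^\top\bm{y})^2\le\bm{u}^\top\bm{X}\bm{u}$ for all $\bm{u}$. Also $y_j=0$ whenever row $j$ of $\bm{X}$ is zero. Thus $\bm{y}\bm{y}^\top$ and $\bm{X}-\bm{y}\bm{y}^\top$ both lie in $\mathcal{K}$, and since $\ell$ is linear,
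\begin{equation}\label{key}
0\ \le\ \ell(\bm{y}\bm{y}^\top)\ \le\ \ell(\bm{X}).
\end{equation}
As $\ell(\bm{X})=0$, the vector $\bm{y}/\Vert\bm{y}\Vert_2$ is feasible in \eqref{spca} with value $v$.
\end{itemize}
Hence both problems attain the optimal value $v$. In particular, the second item applies to every optimal $\bm{X}$ in \eqref{misdo}, which proves the claim about columns.
\end{proof}

\subsection{An Explicit Dual Solution}\label{sec:dual}
To generate cutting planes, \citet{bcp} replace the inner problem of \eqref{misdo} by
\begin{equation}\label{dual}
\begin{aligned}
f(\bm{z}):=\inf_{\lambda\in\mathbb{R},\,\bm{\alpha}\in\mathbb{R}^{p\times p},\,\bm{\beta}\in\mathbb{R}^p}\quad & \lambda+\sum_{i=1}^p z_i\Big(\sum_{j=1}^p M_{i,j}(|\alpha_{i,j}|-\beta_i)_++\sqrt{k}\,\beta_i\Big)\\
\text{s.t.}\quad & \lambda\mathbb{I}+\bm{\alpha}\succeq\bm{\Sigma},
\end{aligned}
\end{equation}
appealing to conic strong duality. The constraint means that $\bm{u}^\top(\lambda\mathbb{I}+\bm{\alpha}-\bm{\Sigma})\bm{u}\ge0$ for all $\bm{u}$. It can be read with or without the requirement that $\bm{\alpha}$ be symmetric, and we cover both readings. For $\bm{z}\ne\bm{0}$, let $\mu(\bm{z})$ be the maximum of $\bm{x}^\top\bm{\Sigma}\bm{x}$ over unit vectors which vanish wherever $\bm{z}$ does.

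\begin{theorem}\label{thm:dual}
Let $\bm{\Sigma}\in S^p_+$, let $\bm{z}\in\{0,1\}^p$ satisfy $1\le\bm{e}^\top\bm{z}\le k$, and put $\bm{Z}=\mathrm{Diag}(\bm{z})$. Then $f(\bm{z})=\mu(\bm{z})$, and the infimum in \eqref{dual} is attained at
\begin{equation}\label{cert}
\lambda=\mu(\bm{z}),\qquad\bm{\alpha}=(\mathbb{I}-\bm{Z})\bm{\Sigma}(\mathbb{I}+\bm{Z}),\qquad\bm{\beta}=\bm{0}.
\end{equation}
Restricting to symmetric $\bm{\alpha}$ does not change the infimum. Under either reading, the maximum of $f$ over $\{\bm{z}\in\{0,1\}^p:\bm{e}^\top\bm{z}\le k\}$ is the optimal value of \eqref{misdo}.
\end{theorem}

\begin{proof}
We bound $f(\bm{z})$ from both sides.
\begin{itemize}
\item Let $(\lambda,\bm{\alpha},\bm{\beta})$ be feasible. Since $\sum_jM_{i,j}=(p+1)/2\ge\sqrt{k}$, raising a negative $\beta_i$ to zero does not increase the objective. So assume $\bm{\beta}\ge\bm{0}$. Let $\bm{x}$ attain $\mu(\bm{z})$. As before, $(\bm{z},\bm{x}\bm{x}^\top)$ satisfies the constraints of \eqref{misdo}, and therefore
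\begin{equation}\label{weak}
\begin{aligned}
\mu(\bm{z})\le\lambda+\bm{x}^\top\bm{\alpha}\bm{x}
&\le\lambda+\sum_{i,j}\big((|\alpha_{i,j}|-\beta_i)_++\beta_i\big)|x_ix_j|\\
&\le\lambda+\sum_i z_i\Big(\sum_jM_{i,j}(|\alpha_{i,j}|-\beta_i)_++\sqrt{k}\,\beta_i\Big).
\end{aligned}
\end{equation}
\item In \eqref{cert}, row $i$ of $\bm{\alpha}$ vanishes when $z_i=1$, so the objective value is $\mu(\bm{z})$. For any $\bm{u}$, put $\bm{a}=\bm{Z}\bm{u}$. Then $\bm{u}^\top\bm{\alpha}\bm{u}=(\bm{u}-\bm{a})^\top\bm{\Sigma}(\bm{u}+\bm{a})$, and feasibility follows from
\[
\bm{u}^\top(\bm{\Sigma}-\bm{\alpha})\bm{u}=\bm{a}^\top\bm{\Sigma}\bm{a}\le\mu(\bm{z})\Vert\bm{a}\Vert_2^2\le\mu(\bm{z})\Vert\bm{u}\Vert_2^2.
\]
\end{itemize}
For the symmetric reading, let $\delta>0$ and $\bm{b}=\bm{u}-\bm{a}$. Expanding $(\delta\bm{a}-\bm{b})^\top\bm{\Sigma}(\delta\bm{a}-\bm{b})\ge0$ gives
\[
\bm{u}^\top\bm{\Sigma}\bm{u}\le(1+\delta)\,\bm{a}^\top\bm{\Sigma}\bm{a}+(1+\delta^{-1})\,\bm{b}^\top\bm{\Sigma}\bm{b}.
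\]
Hence $\lambda=(1+\delta)\mu(\bm{z})$, $\bm{\alpha}=(1+\delta^{-1})(\mathbb{I}-\bm{Z})\bm{\Sigma}(\mathbb{I}-\bm{Z})$, $\bm{\beta}=\bm{0}$ is feasible. Its value $(1+\delta)\mu(\bm{z})$ tends to $\mu(\bm{z})$ as $\delta\to0$.

Finally, $f(\bm{0})=-\infty$, as one sees by taking $\bm{\alpha}=\bm{\Sigma}-\lambda\mathbb{I}$. The largest $\mu(\bm{z})$ is by definition the value of \eqref{spca}, so the last claim follows from Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
With symmetric $\bm{\alpha}$, the infimum need not be attained. Take $p=3$, $k=2$, $\bm{\Sigma}=\bm{e}\bm{e}^\top$ and $\bm{z}=(1,1,0)^\top$, so that $\mu(\bm{z})=2$ and $\bm{x}=\bm{z}/\sqrt2$. Suppose there were a symmetric minimizer. We may assume $\bm{\beta}\ge\bm{0}$, and \eqref{weak} is then tight throughout. For $i\in\{1,2\}$ we have $\sum_j|x_ix_j|=1<\sqrt2$ and $|x_ix_3|=0<\frac12$, which forces $\beta_i=0$ and $\alpha_{i,3}=0$. The matrix $\bm{C}=\lambda\mathbb{I}+\bm{\alpha}-\bm{\Sigma}\in S^3_+$ now satisfies $\bm{x}^\top\bm{C}\bm{x}=0$ and $\bm{x}^\top\bm{C}\bm{e}_3=-\sqrt2$, contradicting \eqref{cs}.

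The multipliers in Theorem 5 of the arXiv version of \citet{bcp} are symmetric and have objective value $\mu(\bm{z})$, so they are infeasible on this instance. Formula \eqref{cert} can be used in their place.
\end{remark}

\section{Two Extensions of the Column Argument}\label{sec:ext}
We close with two further uses of inequality \eqref{key}.

\subsection{Near-Optimal Matrices}
The derivation of \eqref{key} did not use the optimality of $\bm{X}$. Let $(\bm{z},\bm{X})$ be any feasible point of \eqref{misdo}, and choose $i$ with $X_{i,i}$ largest. Then $\Vert\bm{y}\Vert_2^2\ge y_i^2=X_{i,i}\ge1/k$. Dividing \eqref{key} by $\Vert\bm{y}\Vert_2^2$ shows that the normalized column $\bm{x}=\bm{y}/\Vert\bm{y}\Vert_2$ satisfies
\[
v-\bm{x}^\top\bm{\Sigma}\bm{x}\ \le\ k\,\big(v-\langle\bm{\Sigma},\bm{X}\rangle\big).
\]
Thus an $\varepsilon$-optimal solution of \eqref{misdo} yields a $k\varepsilon$-optimal solution of \eqref{spca} in $O(p)$ operations.

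\subsection{Other Support Constraints}
Let $\mathcal{F}$ be any non-empty family of non-empty subsets of $[p]$. Redefine $\mathcal{K}$ as the set of matrices in $S^p_+$ whose non-zero rows all lie in one member of $\mathcal{F}$. Since $\bm{y}\bm{y}^\top$ and $\bm{X}-\bm{y}\bm{y}^\top$ inherit every zero row of $\bm{X}$, inequality \eqref{key} still holds. Consequently, the maximum of $\langle\bm{\Sigma},\bm{X}\rangle$ over trace-one members of $\mathcal{K}$ equals the maximum of $\bm{x}^\top\bm{\Sigma}\bm{x}$ over unit vectors supported in a member of $\mathcal{F}$.

In particular, let $\mathcal{F}$ consist of the support of one non-zero feasible $\bm{z}$. The inner maximum in \eqref{misdo} is then at most $\mu(\bm{z})$, and lifting a vector which attains $\mu(\bm{z})$ gives equality. For $\bm{\Sigma}\in S^p_+$, the inner problem and \eqref{dual} therefore have the same value at every such $\bm{z}$.

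\end{document}
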